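# Sketching Structured Matrices at No Cost in the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an additive polynomial model of degree below $q$ to an $n\times d$ data matrix $A$ is a regression problem with a block-Vandermonde design. Avron, Sindhwani and Woodruff solved it to relative error $\varepsilon$ with leading cost $\mathrm{nnz}(A)\log^2 q$ in the $\ell_2$ norm and $\mathrm{nnz}(A)\log n\log^2 q$ in the $\ell_1$ norm. We remove both logarithmic factors for data of finite precision. For every constant $p\ge1$, $\ell_p$ regression takes $O(\mathrm{nnz}(A))$ arithmetic operations, plus a polynomial in $dq/\varepsilon$ and the bit length. A second algorithm attains this bound on a machine with $O(\log n)$-bit words, under a conditioning assumption that always holds for univariate fitting. For arbitrary real nodes, univariate fitting takes $O(n\log q)+\mathrm{poly}(q/\varepsilon)$ operations.

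## 1 Introduction

Sketching has brought the cost of overconstrained regression down to roughly the cost of reading the data. For a design matrix $Z\in\mathbb R^{n\times k}$ with $n\gg k$ and a target $b\in\mathbb R^n$, the task is

$$\min_x\|Zx-b\|_p .$$

For $p=2$, Clarkson and Woodruff [8] find a $(1+\varepsilon)$-approximate solution in time $O(\mathrm{nnz}(Z))+\mathrm{poly}(k/\varepsilon)$. In nonlinear regression, however, $Z$ is generated from a smaller data matrix, and even $\mathrm{nnz}(Z)$ is much larger than the input.

**Definition 1 (Block-Vandermonde Design)** *For $A\in\mathbb R^{n\times d}$, let $Z_j$ be the $n\times q$ matrix with $i$-th row $(1,A_{ij},\dots,A_{ij}^{q-1})$. Set $Z=T_q(A)=[Z_1\mid\cdots\mid Z_d]$ and $k=dq$.*

Avron, Sindhwani and Woodruff [1] treated this design by combining sparse embeddings with fast Vandermonde multiplication. Their running times are

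$$O(\mathrm{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon)\qquad(p=2),$$

$$O(\mathrm{nnz}(A)\log n\log^2q)+\mathrm{poly}(dq\varepsilon^{-1}\log n)\qquad(p=1).$$

Shi and Woodruff [22] covered every constant $p$, and other structured designs, using $O(\log n)$ matrix-vector products. For $d=1$, Meyer et al. [17] obtained leading cost $O(n\log^3n)$ with an additive term polynomial in $p$. All of these methods pay for Vandermonde multiplication. Using the recent Fourier transform of [20] for that step lowers the exponent of $\log q$ only from $2$ to $2-10^{-13}$. This leaves two questions:

○ Must the leading cost depend on the degree at all?

○ Can it be independent of the degree on a machine with short words? If $A$ has $\Theta(\log n)$-bit entries, an entry of $T_q(A)$ can fill $\Theta(q)$ words. Merely writing down one exact product $T_q(A)x$ can then take time $\Omega(nq)$.

Some of our answers involve the amount of cancellation between different blocks.

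**Definition 2 (Concurvity)** *$\kappa(A)$ is the least number such that every $y\in\mathrm{range}(Z)$ can be written as $y_1+\dots+y_d$ with $y_j\in\mathrm{range}(Z_j)$ and $\|y_j\|_2\le\kappa(A)\|y\|_2$.*

We study the problem of [1] for every constant $p\ge1$.

**Structured Regression:** *From $A,b,q,\varepsilon$, compute a vector $x'$ that satisfies, with probability at least $.98$,*

$$\|T_q(A)x'-b\|_p\le(1+\varepsilon)\min_x\|T_q(A)x-b\|_p .$$

We prove the following.

○ If $A$ has $L$-bit entries, $O(\mathrm{nnz}(A))+\mathrm{poly}(dqL/\varepsilon)$ operations suffice (Theorem 12). The cost model is unit-cost arithmetic, as in [1], and no conditioning is assumed. The leading term is the time needed to read the input.

○ If the input has $O(\log n)$-bit entries and $\kappa(A)\le\mathrm{poly}(n)$, time $O(\mathrm{nnz}(A))+\mathrm{poly}(dq/\varepsilon)$ suffices with $O(\log n)$-bit words (Theorem 13). For $d=1$ the condition on $\kappa$ always holds. For general $d$ it can be exchanged for a small additive error (Theorem 14).

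○ For arbitrary real inputs and a given bound $\nu\ge\kappa(A)$, the leading cost is $O(\mathrm{nnz}(A)(\log q+\log^2\min\{q,\log\nu\}))$ (Theorem 16). For $d=1$ this is $O(n\log q)$, and it drops to $O(n)$ if the nodes are sorted.

These results have limits. Theorem 12 operates on long numbers and does not improve bit complexity; Theorems 13 and 14 address that. For real inputs with $d\ge2$ and no bound on $\kappa$, we remove the factor $\log n$ but retain $\log^2q$. Our additive polynomials have larger degree than those of [1], and we have not optimized them.

## 2 Polynomial Fitting, Additive Models and Concurvity

A vector in $\mathrm{range}(Z)$ lists the values of an additive model $f_1(z_1)+\dots+f_d(z_d)$ on the data. In statistics, near-cancellation among its components is called concurvity [6].

The number $\kappa(A)$ should not be confused with the condition number of $Z$. A single real Vandermonde block of full column rank has condition number exponential in $q$ [4], yet $\kappa(A)=1$ when $d=1$.

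More generally, let $B=[Z_1R_1\mid\cdots\mid Z_dR_d]$ have the same range as $Z$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be its largest and smallest *nonzero* singular values. Every $y$ in this range equals $Bc$ for some $c$ with $\|c\|_2\le\|y\|_2/\sigma_{\min}$, and $\|Z_jR_jc_j\|_2\le\sigma_{\max}\|c\|_2$. Hence $\kappa(A)\le\sigma_{\max}/\sigma_{\min}$. So $\kappa(A)$ is polynomially bounded whenever some choice of bases inside the blocks makes the design polynomially conditioned. Our algorithms need not know these bases, and exact dependencies between blocks are allowed.

Approximate multipoint evaluation is known to be cheaper than exact evaluation. Reif [21] achieved nearly constant work per point in several settings. Moroz [18] and Imbach and Moroz [13] use piecewise approximations of low degree, as we do. Their errors are measured against the coefficients of the polynomial. Regression needs errors measured against its values on the data, and with clustered nodes these can be smaller by an arbitrary factor. Lemmas 9 and 10 provide approximations of this second kind for every set of nodes.

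We use these approximations only to locate rows of high leverage. Once those rows are set aside, uniform sampling shrinks the problem by a power of $n$, and the surviving rows can be formed exactly.

## 3 Structured Regression in Linear Time

### 3.1 Background

Assume $q\ge2$, $\varepsilon\le1$, $n\ge k$ and, as in [1], $\mathrm{nnz}(A)\ge n$. The matrix $A$ is given as a list of its nonzero entries. Logarithms are to base two. Constants, including the degrees of polynomials, may depend on $p$.

#### 3.1.1 Models and Parameters

In the *arithmetic model*, field operations and comparisons on reals have unit cost, as do indexing and drawing $O(\log n)$ random bits. The routines quoted in Section 3.1.3 also use roots of unity and real powers. There is no instruction for rounding a real number. In the *word RAM*, all operations act on $O(\log n)$-bit words, and $p$ and $\varepsilon$ are rational.

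Let $s$ be the largest power of $16$ with $s\le n^{1/(16p)}$, and put

$$\theta=s^8/n,\qquad \Lambda=kL\varepsilon^{-1}\log n .$$

Here $L$ is the bit length in Theorem 12, and $L=1$ in the other theorems.

Fix a sufficiently large constant $C$. If $s<\Lambda^C$, then $n\le\mathrm{poly}(kL/\varepsilon)$, and all our theorems follow by forming $Z$ and applying Theorem 4 below. We therefore assume

$$s\ge\Lambda^C. \tag{1}$$

In particular $s\ge16$, so $s\ge n^{1/(32p)}$. We call a cost *negligible* if it is at most $ns^{-1/4}\,\mathrm{poly}(\Lambda)$. By (1), such a cost is $O(n)$.

#### 3.1.2 Leverage Scores and Block Sketches

The leverage score of row $i$ of a matrix $M$ is

$$\tau_i(M)=\max\{y_i^2: y\in\mathrm{range}(M),\ \|y\|_2\le1\}.$$

The scores sum to the rank of $M$. After dependent columns are deleted, they are the diagonal entries of $M(M^TM)^{-1}M^T$.

Divide $[n]$ into $\lceil n/s\rceil$ *row blocks* of at most $s$ consecutive indices. A *block sketch* $\Sigma$ has one row per row block. That row has independent uniform entries $\sigma_i\in\{1,\dots,s\}$ on its row block and zeros elsewhere. By Cauchy–Schwarz, $\|\Sigma y\|_2^2\le s^3\|y\|_2^2$ for all $y$.

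#### 3.1.3 Standard Routines

**Lemma 3 (Lemma 8 of [1])** *Given reals $a_i,\sigma_i$ for $i\in[m]$ and an integer $r\ge2$, the sums $\sum_i\sigma_ia_i^e$ for $0\le e<r$ can be computed in $O((m+r)\log^2r)$ operations.*

**Theorem 4 ([10, 12])** *Given an explicit $m\times k$ matrix $M$, a vector $b$ and positive weights $w_i$, the function $\sum_iw_i|(Mx-b)_i|^p$ can be minimized to within a factor $1+\varepsilon$, with probability $.999$, in $m\cdot\mathrm{poly}(k\varepsilon^{-1}\log 2m)$ operations. For integer data the same bound holds in the word RAM, up to a factor polynomial in the bit length.*

The first statement is the sampling algorithm of [10], repeated a constant number of times. The second is the ellipsoid method [12]. Its iteration count is polylogarithmic in $m$, and each iteration makes one pass over the rows.

We also use linear-time median selection [5], Gaussian elimination, and Sturm's test for a zero of a polynomial in an open interval. The last two have polynomial cost in both models [3, 12].

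### 3.2 Main Lemmas

The first two lemmas reduce regression to a constant number of block sketches. The others compute those sketches.

Our sampling does not look at $b$. As in work on active regression [7, 19], we analyze it through differences of objective values.

**Lemma 5 (Sampling the Light Rows)** *Let $M$ have at most $2n$ rows and at most $k$ columns, and let $H$ contain every $i$ with $\tau_i(M)\ge\theta$. Set $w_i=1$ for $i\in H$. For $i\notin H$, independently set $w_i=s$ with probability $1/s$ and $w_i=0$ otherwise. Let $\Phi(x)=\sum_iw_i|(Mx-b)_i|^p$.*

*With probability at least $.995$, at most $|H|+4n/s$ weights are nonzero, and every $x'$ with $\Phi(x')\le(1+\varepsilon/2000)\min\Phi$ satisfies $\|Mx'-b\|_p\le(1+\varepsilon)\min_x\|Mx-b\|_p$.*

**Proof:** Let $x^\star$ be optimal and $g=b-Mx^\star$. By scaling, assume $\|g\|_p\in\{0,1\}$. Define

$$\Delta_i(y)=|y_i-g_i|^p-|g_i|^p,\qquad F(y)=\sum_iw_i\Delta_i(y).$$

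Then $F$ is convex, $F(0)=0$, and $\mathbb EF(y)=\|y-g\|_p^p-\|g\|_p^p$.

Let $\mathcal B=\{y\in\mathrm{range}(M):\|y\|_p\le3\}$. For $y\in\mathcal B$ and $i\notin H$,

$$|y_i|\le\sqrt\theta\,\|y\|_2\le s^4n^{-1/2}(2n)^{1/2-1/(2p)}\|y\|_p\le6s^{-4},$$

because $n^{1/(2p)}\ge s^8$. Thus $|\Delta_i(y)|\le p4^{p-1}|y_i|=O(s^{-4})$. Also $\sum_i|\Delta_i(y)|\le4^p+1$, so $\sum_{i\notin H}(s\Delta_i(y))^2=O(s^{-2})$. Hoeffding's inequality gives

$$\Pr\big[|F(y)-\mathbb EF(y)|>\varepsilon/8\big]\le2\exp(-\Omega(\varepsilon^2s^2)).$$

On $\mathcal B$, the function $F-\mathbb EF$ is $O(sn)$-Lipschitz in the $\ell_p$ norm. Take a union bound over a net of size $O(sn/\varepsilon)^k$. By (1), with probability at least $.999$,

$$|F(y)-\mathbb EF(y)|\le\varepsilon/4\quad\text{for all }y\in\mathcal B. \tag{2}$$

Markov's inequality gives $\Phi(x^\star)\le500$ with probability at least $.998$. A Chernoff bound gives the number of nonzero weights with probability at least $.999$. Assume all three events, and put $y'=M(x'-x^\star)$.

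We have $F(y')=\Phi(x')-\Phi(x^\star)\le\varepsilon/4$. By convexity, $F\le\varepsilon/4$ on the segment from $0$ to $y'$. But (2) gives $F(y)\ge2^p-1-\varepsilon/4>\varepsilon/4$ whenever $y\in\mathcal B$ has norm $3$. Hence $y'\in\mathcal B$.

If $\|g\|_p=1$, then (2) yields $\|y'-g\|_p^p\le1+\varepsilon/2$, as required. If $g=0$, then $F$ vanishes on all multiples of $y'$. No such multiple can have norm $3$, so $y'=0$. ∎

Estimating leverage scores from random combinations of grouped rows is an idea of Li, Miller and Peng [15]. We need only a coarse version.

**Lemma 6 (Finding the Heavy Rows)** *Let $M$ have $n$ rows and at most $k$ columns. Let $\Sigma_1,\dots,\Sigma_R$ be independent block sketches, where $R=\lceil64p\rceil$. From $\Sigma_1M,\dots,\Sigma_RM$ one can compute, at negligible cost, a set $H$ of $O(kn/s^4)$ rows. With probability at least $1-1/n$, it contains every $i$ with $\tau_i(M)\ge\theta/9$.*

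**Proof:** Stack the products into a matrix $\widetilde M$ and compute its leverage scores. Mark each row of $\widetilde M$ with score at least $\theta/(36Rs^3)$, and let $H$ be the union of the corresponding row blocks. The scores sum to at most $k$, so $|H|\le36Rks^4/\theta=36Rkn/s^4$.

Suppose $\tau_i(M)\ge\theta/9$, and fix a unit vector $y\in\mathrm{range}(M)$ with $y_i^2\ge\theta/9$. Consider the entry of $\Sigma y$ for the row block of $i$, and condition on every weight except $\sigma_i$. Different values of $\sigma_i$ give entries at least $|y_i|$ apart. So at most one of the $s$ values gives an entry of magnitude below $|y_i|/2$.

With probability at least $1-s^{-R}\ge1-n^{-2}$, one of the $R$ sketches therefore has an entry for this row block whose square is at least $\theta/36$. The stacked vector lies in $\mathrm{range}(\widetilde M)$ and has squared norm at most $Rs^3$, so that row is marked. A union bound over $i$ completes the proof. ∎

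For integer data we can sketch $Z$ exactly. Mansour, Schieber and Tiwari, and Bshouty, used the expansion of $1/(X-a)$ at a large integer $X$ to evaluate a polynomial in constant time with integer division; see [16, Section 2.1]. We sum this expansion over many entries before decoding it, which makes integer division unnecessary.

**Lemma 7 (Exact Sketching of Integer Data)** *Let $A$ have integer entries of magnitude at most $2^L$. Let $\Sigma$ be a $t\times n$ matrix whose $i$-th column has a single nonzero entry $\sigma_i$, an integer of magnitude at most $n$. Then $\Sigma\,T_q(A)$ can be computed in $O(\mathrm{nnz}(A)+tdq(qL+\log n))$ arithmetic operations.*

**Proof:** Fix a row of $\Sigma$, with support $I$, and a column $j$ of $A$. We need $\mu_e=\sum_{i\in I}\sigma_iA_{ij}^e$ for $0\le e<q$. The sums $\mu_0$ do not depend on $j$ and take $O(n)$ operations in total.

Put $X=8n^22^{qL}$ and compute

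$$S=\sum_{i\in I}\frac{\sigma_iA_{ij}}{X-A_{ij}}=\sum_{e\ge1}\mu_eX^{-e}.$$

Zero entries contribute nothing, so all the sums $S$ together cost $O(\mathrm{nnz}(A)+td)$.

Define $S_1=XS$ and $S_{e+1}=X(S_e-\mu_e)$, so that $S_e=\sum_{l\ge0}\mu_{e+l}X^{-l}$. Since $|\mu_e|\le n^22^{eL}$ for every $e$, we have for $1\le e<q$

$$|S_e-\mu_e|\le n^22^{eL}\sum_{l\ge1}(2^L/X)^l\le\frac{2n^22^{(e+1)L}}{X}\le\frac14 .$$

Thus $\mu_e$ is the integer nearest to $S_e$. Binary search finds it in $O(qL+\log n)$ operations, after which $S_{e+1}$ is available. ∎

We now develop a sketch that needs neither integrality nor long numbers in its pass over the data.

Fix a column of $A$. Its *nodes* are its nonzero entries, with repetitions, together with one copy of $0$ if the column contains a zero. Let $m$ be the number of nodes.

Arrange the nodes in a binary tree of *cells*. The root holds all nodes. A cell with at least two nodes splits by rank into a lower and an upper half, with ties broken arbitrarily. The *span* of a cell is the interval from its smallest to its largest node. Disjoint cells have spans with disjoint interiors. A cell at depth $l$ with at least two nodes has at most $2m/2^l$ nodes.

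As in deferred data structuring [14], we split a cell only when needed and store the result. A split takes linear time, or constant time if the column is sorted. If at most $\mathrm{poly}(q)$ cells are split at each depth, the total cost of splitting is

$$\sum_lO\big(\min\{m,\ \mathrm{poly}(q)\,m/2^l\}\big)=O(m\log q). \tag{3}$$

**Lemma 8 (Separating Zeros)** *Let $f\ne0$ be a polynomial of degree at most $2q$. The nodes can be partitioned into $O(q\log n)$ cells whose spans contain no zero of $f$ in their interiors. This takes at most $2q$ splits per depth and $\mathrm{poly}(q)\log n$ other operations. A node maximizing $|f|$ can be found at the same cost.*

**Proof:** Descend from the root, splitting a cell exactly when the interior of its span contains a zero. At each depth these interiors are disjoint, so at most $2q$ cells are split.

To maximize $|f|$ for nonconstant $f$, apply this procedure to $f'$. Then $f$ is monotone on every resulting span, and it suffices to compare the endpoints, which are nodes. ∎

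The next construction is the barycentric spanner of Awerbuch and Kleinberg [2], started from Leja points, with Lemma 8 as its optimization oracle.

**Lemma 9 (A Bounded Basis)** *Let $q'$ be the smaller of $q$ and the number of distinct nodes. One can find distinct nodes $z_1,\dots,z_{q'}$ whose Lagrange polynomials*

$$\phi_t(x)=\prod_{t'\ne t}\frac{x-z_{t'}}{z_t-z_{t'}}$$

*have magnitude at most $2$ at every node. The cost is $O(m\log q)+\mathrm{poly}(q)\log n$. The first term is absent if the column is sorted.*

**Proof:** Put $\omega_t(x)=\prod_{t'<t}(x-z_{t'})$, and choose $z_t$ to be a node maximizing $|\omega_t|$. Stop after $q$ choices or when the maximum is zero. This selects $q'$ distinct nodes.

Let $V$ denote the absolute value of the Vandermonde determinant. Each $\omega_t$ is monic of degree $t-1$, so any nodes $x_1,\dots,x_{q'}$ satisfy

$$V(x)=|\det(\omega_t(x_{t'}))|\le q!\prod_t|\omega_t(z_t)|=q!\,V(z).$$

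While some $t$ and some node $a$ satisfy $|\phi_t(a)|>2$, replace $z_t$ by $a$. Each replacement multiplies $V(z)$ by $|\phi_t(a)|$, so there are at most $\log q!$ replacements. In all we call Lemma 8 $O(q^2\log q)$ times, and (3) bounds the cost of splitting. ∎

Apply Lemma 9 to each column $j$. Let $W_j$ have entries $\phi_t(A_{ij})$, and put $W=[W_1\mid\cdots\mid W_d]$. Interpolation at the $z_t$ reproduces any polynomial of degree below $q$ on all nodes, and $W_j$ contains the rows of an identity matrix. Therefore

$$\mathrm{range}(W_j)=\mathrm{range}(Z_j),\qquad\|c\|_\infty\le\|W_jc\|_\infty\ \text{ for all }c. \tag{4}$$

The polynomials $\phi_t$ may still be enormous between nodes. We show that short Taylor expansions nevertheless approximate them on all but a few spans, however the nodes are spaced.

**Lemma 10 (Few Bad Intervals)** *Let $f$ have degree below $q$, let $\lambda\ge2$, and let $1\le r\le q$. Consider finitely many intervals $[u,v]$ with disjoint interiors, each satisfying $|f(u)|\le2$. Write $f(u+(v-u)x)=\sum_ec_ex^e$, and call $[u,v]$ bad if*

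$$\sum_{e\ge r}|c_e|>6\lambda^{-r}.$$

*Then $O(\lambda q^3\log\lambda)$ intervals are bad.*

**Proof:** We may assume $f$ is not constant. Factor $f(x)=c\prod_\beta(x-\beta)$ over $\mathbb C$. A bad interval has length $h=v-u>0$. For every $T>0$, expanding the product gives

$$\sum_e|c_e|T^e\le|c|\prod_\beta(|u-\beta|+Th). \tag{5}$$

Assign each bad interval to a root $\alpha$ nearest to $u$, and define its *scale* as $\rho=|u-\alpha|+h$. We bound the number of intervals at each scale, and then the number of scales.

If $\lambda qh\le|u-\alpha|$, then (5) with $T=\lambda$ gives $\sum_e|c_e|\lambda^e\le|f(u)|(1+1/q)^q\le6$, and the interval is not bad. Hence every bad interval has $h>\rho/(\lambda q+1)$. The intervals assigned to $\alpha$ with $\rho\in[\rho_0,2\rho_0]$ lie within distance $2\rho_0$ of $\alpha$, so their total length is at most $4\rho_0$. There are thus at most $4(\lambda q+1)$ of them.

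Now fix $\alpha$. Let $D$ be the largest value of $|u-\alpha|$ among its assigned intervals, attained at the left endpoint $u^\star$. Any two of their left endpoints are within $2D$ of each other. So every assigned interval other than the rightmost has $0<h\le2D$ and $\rho\le3D$.

Since $\alpha$ is a root nearest to $u^\star$, every root $\beta$ has $|u^\star-\beta|\ge D$. For an assigned interval other than the rightmost, it follows that

$$|u-\beta|+h\le|u^\star-\beta|+4D\le5|u^\star-\beta|.$$

Take $T=1$ in (5). Use this bound for every factor except one copy of $\alpha$, whose factor equals $(\rho/D)|u^\star-\alpha|$. We obtain

$$6\lambda^{-r}<\sum_e|c_e|\le5^q\,\frac{\rho}{D}\,|f(u^\star)|\le2\cdot5^q\,\frac\rho D .$$

Therefore $3D\cdot5^{-q}\lambda^{-r}<\rho\le3D$. This range is covered by $O(q\log\lambda)$ ranges of the form $[\rho_0,2\rho_0]$. Each of the fewer than $q$ roots thus receives $O(\lambda q^2\log\lambda)$ intervals. ∎

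We can now sketch an approximation of $W$ by accumulating local moments, as in multipole methods [11].

**Lemma 11 (Sketching a Surrogate of $T_q(A)$)** *Let $\nu\in[2,\infty]$. In each case below there is a matrix $\widehat W$, of the same shape as $W$ and independent of the sketch, such that $\Sigma\widehat W$ can be computed for any block sketch $\Sigma$ in the stated time, including preprocessing.*

*(a) If the columns of $A$ are sorted: $O(\mathrm{nnz}(A)\log^2r)$, where $r=\min\{q,\lceil4\log(n\nu)/\log s\rceil\}$.*

*(b) In general: $O(\mathrm{nnz}(A)(\log q+\log^2r))$, where $r=\min\{q,\lceil\log(n\nu)\rceil\}$.*

*Moreover, for every vector $c$ and row $i$,*

$$\|c\|_\infty\le\nu,\quad\|Wc\|_2\le1,\quad(Wc)_i^2\ge\theta\quad\Longrightarrow\quad\tau_i(\widehat W)\ge\theta/9. \tag{6}$$

*In particular, if $\kappa(A)\le\nu$, then $\tau_i(Z)\ge\theta$ implies $\tau_i(\widehat W)\ge\theta/9$.*

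**Proof:** In case (a), take $\lambda=s^{1/4}$ and $K=s^{1/2}$. In case (b), take $\lambda=2$ and let $K$ be the least power of two with $K\ge q^6$. In both cases $K\le s^{1/2}$, and either $r=q$ or $\lambda^r\ge n\nu$.

For each column, compute the basis of Lemma 9 and split the tree completely to depth $\log K$. This partitions the nodes into at most $K$ cells. Expand every $\phi_t$ about the left endpoint of every span. Call a cell bad if its span is bad for some $\phi_t$ in the sense of Lemma 10, and good otherwise. This preprocessing has negligible cost, apart from $O(\mathrm{nnz}(A)\log q)$ for splitting in case (b).

If $A_{ij}$ is nonzero and lies in a good cell with span $[u,v]$, replace $\phi_t(A_{ij})$ by the first $r$ terms of its Taylor expansion about $u$. Leave the other entries of $W$ unchanged. This defines $\widehat W$. Each entry changes by at most $6\lambda^{-r}$, and $\widehat W=W$ if $r=q$.

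To compute $\Sigma\widehat W$, we treat three kinds of entries separately.

*Entries in good cells.* Bucket these entries by row block, column and cell. There are at most $\lceil n/s\rceil dK\le2nd/\sqrt s$ buckets. For a bucket with $m'$ entries, Lemma 3 gives the moments

$$\sum_i\sigma_i(A_{ij}-u)^e,\qquad0\le e<r, \tag{7}$$

in time $O((m'+r)\log^2r)$. Combining them with the stored Taylor coefficients costs $O(rq)$. The total is $O(\mathrm{nnz}(A)\log^2r)$ plus a negligible term.

*Entries in bad cells.* By Lemma 10, a column has $O(\lambda q^4\log\lambda)$ bad cells. Each has at least two nodes, and hence at most $2m/K$ nodes. Evaluating all the $\phi_t$ directly costs $O(q^2)$ per node, or $O(m\lambda q^6\log\lambda/K)$ per column. This is negligible in case (a) and $O(m)$ in case (b).

*Zero entries.* For each row block and column, these contribute $\phi_t(0)$ times their total weight. That weight is the total weight of the row block minus the weight of its nonzero entries. The cost is $O(\mathrm{nnz}(A))$ plus a negligible term.

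It remains to prove (6). Under its hypotheses, and by (1),

$$\|\widehat Wc-Wc\|_\infty\le\frac{6k}{n}\le\frac1{2\sqrt n}.$$

Since $\theta\ge1/n$, we get $|(\widehat Wc)_i|\ge\sqrt\theta/2$ and $\|\widehat Wc\|_2\le3/2$. Hence $\tau_i(\widehat W)\ge\theta/9$.

Finally, suppose $\kappa(A)\le\nu$ and $\tau_i(Z)\ge\theta$. Take a unit vector attaining this score and decompose it as in Definition 2. By (4), it equals $Wc$ for some $c$ with $\|c\|_\infty\le\nu$, so (6) applies. ∎

### 3.3 Fast $\ell_p$-regression for Finite-Precision Inputs

---

**Algorithm 1** HeavyRowRegression

1. **Input:** $A,b,q,\varepsilon$, and a choice of $M=T_q(A)$ or $M=\widehat W$.
2. **Output:** A solution $x'\in\mathbb R^{dq}$ to the structured regression problem.
3. Draw $R=\lceil64p\rceil$ independent block sketches.
4. Multiply each by $M$, using Lemma 7 or Lemma 11.
5. Compute the set $H$ of Lemma 6.
6. Draw the weights $w_i$ of Lemma 5, and form the rows of $T_q(A)$ with $w_i\ne0$ exactly.
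7. Using Theorem 4, return a $(1+\varepsilon/2000)$-approximate minimizer of $\sum_iw_i|(T_q(A)x-b)_i|^p$.

---

Rescaling a column of $A$ does not change $\mathrm{range}(Z)$, so fixed-point data may be taken to be integral. The same holds for floating-point data if $L$ includes the range of the exponents.

**Theorem 12** *Let $p\ge1$ be constant. Let $A$ have integer entries of magnitude at most $2^L$, where $L\ge1$, and let $b\in\mathbb R^n$. In the arithmetic model, structured regression can be solved in time*

$$O(\mathrm{nnz}(A))+\mathrm{poly}(dqL/\varepsilon).$$

**Proof:** Run Algorithm 1 with $M=Z$. By Lemma 6, with probability at least $1-1/n$ the set $H$ meets the hypothesis of Lemma 5 for $Z$. That lemma and Theorem 4 show that the output is a $(1+\varepsilon)$-approximation. The total failure probability is at most $1/n+.005+.001<.02$.

Drawing the sketches and weights costs $O(n)$. By Lemma 7 with $t=\lceil n/s\rceil$, Step 4 costs $O(\mathrm{nnz}(A))$ plus a negligible term. Step 5 is negligible. Only $O(kn/s)$ rows receive nonzero weight, so forming them and solving the reduced problem is also negligible. If more rows are drawn than Lemma 5 allows, we stop and report failure. ∎

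For $p=2$, one can instead insert Lemma 7 directly into Algorithm 1 of [1]. It computes the same sparse embedding of $T_q(A)$ in $O(\mathrm{nnz}(A)+d^3q^3(qL+\log n)/\varepsilon^2)$ operations.

**Theorem 13** *Let $p\ge1$ and $\gamma\ge1$ be constants. Let $A$ and $b$ have integer entries of magnitude at most $n^\gamma$, and suppose $\kappa(A)\le n^\gamma$. In the word RAM, structured regression can be solved in time*

$$O(\mathrm{nnz}(A))+\mathrm{poly}(dq/\varepsilon).$$

**Proof:** Radix sort the nonzero entries by column and value, in time $O(\mathrm{nnz}(A))$. Run Algorithm 1 with the matrix $\widehat W$ of Lemma 11(a), taking $\nu=n^{\lceil\gamma\rceil}$. By Lemmas 6 and 11, with probability at least $1-1/n$ the set $H$ contains every $i$ with $\tau_i(Z)\ge\theta$. Correctness then follows as in Theorem 12.

Since $\log s\ge(\log n)/(32p)$, we have $r=O(1)$. The moments (7) are therefore integers of $O(\log n)$ bits. Direct summation computes them exactly with $O(1)$ word operations per entry. Bucketing, and drawing and summing the weights, also take $O(\mathrm{nnz}(A))$ word operations.

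Every other step uses a negligible number of arithmetic operations, so it remains to bound the lengths of their operands. Multiplication by $\prod_{t'\ne t}(z_t-z_{t'})$ clears the denominators of $\phi_t$, of its Taylor coefficients at any node, and of the corresponding column of $\widehat W$. The resulting integers have $O(q\log n)$ bits, as do the entries of $Z$. The Sturm tests, the tests for bad cells, the exact leverage computation and the final solver thus incur only a further factor $\mathrm{poly}(\Lambda)$. Their cost remains negligible. ∎

#### 3.3.1 Dropping the Bound on Concurvity

Without any assumption on $\kappa(A)$, we can keep this running time at the price of an additive error. It is comparable to the error from rounding each component of a competing model to $O(\log n)$ bits.

**Theorem 14** *Let $p,\gamma,A,b$ be as in Theorem 13, but with no bound on $\kappa(A)$. In word RAM time $O(\mathrm{nnz}(A))+\mathrm{poly}(dq/\varepsilon)$ one can compute $x'$ such that, with probability at least $.98$, every $x=(x_1,\dots,x_d)\in(\mathbb R^q)^d$ satisfies*

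$$\|Zx'-b\|_p\le(1+\varepsilon)\|Zx-b\|_p+n^{-\gamma}\max_j\|Z_jx_j\|_\infty .$$

**Proof:** Set $\nu=n^{\lceil\gamma\rceil+1}$. Form $M$ by appending the rows of $I/\nu$ to $W$, and pad $b$ with zeros. If $\|Mc\|_2\le1$, then $\|c\|_\infty\le\nu$ and $\|Wc\|_2\le1$. By (6), every $i\le n$ with $\tau_i(M)\ge\theta$ therefore has $\tau_i(\widehat W)\ge\theta/9$.

Compute $H$ as in Theorem 13 with this $\nu$, and add the appended rows to it. Apply Lemma 5 and Theorem 4 to $M$, clearing denominators column by column. With probability at least $.98$ this gives $c'$ such that, for every $c$,

$$\|Wc'-b\|_p\le(1+\varepsilon)\big(\|Wc-b\|_p+k\|c\|_\infty/\nu\big).$$

Given $x$, choose $c$ with $W_jc_j=Z_jx_j$ for all $j$. Then $\|c\|_\infty\le\max_j\|Z_jx_j\|_\infty$ by (4), and $2k/\nu\le n^{-\gamma}$. Converting $c'$ to monomial coefficients gives $x'$. The time analysis is that of Theorem 13. ∎

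### 3.4 Fast $\ell_p$-regression for Real Inputs

For unsorted real data, Lemma 11(b) has a factor that depends weakly on $n$. We avoid it when the concurvity is small by treating the columns separately. The counting step in the next proof is the uniform sampling argument of Cohen et al. [9].

**Lemma 15 (Heavy Rows from Sign Tests)** *Suppose $\kappa(A)\le s$. In $O(\mathrm{nnz}(A)\log q)$ operations one can find, with probability at least $.999$, a set of $O(kn/s^4)$ rows containing every $i$ with $\tau_i(Z)\ge\theta$.*

**Proof:** Suppose $\tau_i(Z)\ge\theta$, and decompose a unit vector attaining this score as in Definition 2. Some component has $i$-th entry of magnitude at least $\sqrt\theta/d$ and norm at most $s$. Hence, for some $j$,

$$\tau_i(W_j)\ge\theta/(ds)^2\ge\theta',\qquad\text{where }\theta'=s^5/n\le1 .$$

Fix $j$, compute the basis of Lemma 9, and write $\phi=(\phi_1,\dots,\phi_{q'})^T$. Let $S$ contain one row for each $z_t$. Let $U$ contain each row independently with probability $1/s$. Define

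$$G_U=\sum_{i\in U\cup S}\phi(A_{ij})\phi(A_{ij})^T,\qquad\psi(x)=\phi(x)^TG_U^{-1}\phi(x).$$

Then $I\preceq G_U\preceq W_j^TW_j$, so $\psi(A_{ij})\ge\tau_i(W_j)$. Put $H_j=\{i:\psi(A_{ij})\ge\theta'\}$. The union of these sets contains all the required rows.

To bound its size, let $\pi_i=\phi(A_{ij})^TG_{U\cup\{i\}}^{-1}\phi(A_{ij})$. If $i\in U\cup S$, this equals $\psi(A_{ij})$. Otherwise it equals $\psi(A_{ij})/(1+\psi(A_{ij}))$ by the Sherman–Morrison formula. In either case $\pi_i\ge\theta'/2$ for $i\in H_j$. Moreover, $\pi_i$ is independent of the event $i\in U$, so

$$\mathbb E\sum_i\pi_i=s\,\mathbb E\sum_{i\in U}\pi_i\le sq .$$

Thus $\mathbb E|H_j|\le2sq/\theta'=2qn/s^4$. With probability at least $.999$ we have $\sum_j|H_j|\le2000kn/s^4$. We count the rows before listing them, and report failure if this bound is exceeded.

The polynomial $\psi$ has degree below $2q$ and is formed at negligible cost. If it is constant, one comparison classifies all nodes. Otherwise, apply Lemma 8 to $\psi-\theta'$. The sign is constant in the interior of each resulting span. After evaluating at its endpoints and midpoint, we can classify each node with $O(1)$ comparisons. By (3), the cost is $O(m\log q)$ per column, plus a negligible term.

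If $H_j$ includes the rows where column $j$ is zero, listing them takes $O(n)$ time. In that case the size bound and (1) show that the column has at most $n/2$ zeros, so this is $O(m)$. ∎

**Theorem 16** *Let $p\ge1$ be constant, let $A$ and $b$ be real, and let $\nu\in[2,\infty]$ be a given upper bound on $\kappa(A)$. In the arithmetic model, structured regression can be solved in time*

$$O\big(\mathrm{nnz}(A)\,(\log q+\log^2\min\{q,\log\nu\})\big)+\mathrm{poly}(dq/\varepsilon).$$

*The leading term is $O(\mathrm{nnz}(A)\log q)$ if $\nu\le n^{1/(32p)}$, and it is $O(n\log q)$ for every instance with $d=1$. It is $O(\mathrm{nnz}(A))$ if each column is given in sorted order and $\nu\le\mathrm{poly}(n)$.*

**Proof:** If $\nu\le s$, obtain $H$ from Lemma 15 and run Steps 6 and 7 of Algorithm 1. This takes time $O(\mathrm{nnz}(A)\log q)$. It covers $\nu\le n^{1/(32p)}$, and it covers $d=1$, where we may take $\nu=2$.

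If $\nu>s$, run Algorithm 1 with Lemma 11(b). Here $\log(n\nu)\le(32p+1)\log\nu$, so $r=O(\min\{q,\log\nu\})$, which gives the stated time.

For sorted columns and $\nu\le\mathrm{poly}(n)$, use Lemma 11(a) instead, where $r=O(1)$.

In each case, with probability at least $.999$, the set $H$ has $O(kn/s^4)$ elements and contains every $i$ with $\tau_i(Z)\ge\theta$. Lemma 5 and Theorem 4 then give a $(1+\varepsilon)$-approximation in $O(n)$ further operations. The total failure probability is below $.02$. ∎
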